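\documentclass[review]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[left=2.5cm,right=2.5cm]{geometry}

\newtheorem{problem}{Problem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\SG}{\mathcal{S}_{\mathcal{G}}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}

\begin{document}

\begin{frontmatter}

\title{On the Least Leakage of Quadratic Utility Functions to an Eavesdropper:\\ A Sharp $\log\log(1/\varepsilon)$ Law Attained by Random Step Sizes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider $n\geq2$ agents, each in charge of one coordinate, that maximize an unconstrained strictly concave quadratic utility while an \emph{eavesdropper} reads every message. The \emph{leakage} is the mutual information between the utility and the messages, given the optimizer. We assume a fixed connected coupling graph with edge set $\mathcal{E}$, a bounded, almost everywhere continuous, compactly supported prior density for the coefficients, and no shared secret key. We prove that the least leakage of any interactive protocol with accuracy $\varepsilon$ is
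\[
\Big(\frac{n+|\mathcal{E}|-1}{2}+o(1)\Big)\log\log\frac1\varepsilon\qquad\text{as }\varepsilon\to0.
\]
The lower bound allows real-valued messages, private randomness, unlimited computation, and any number of rounds. It is attained in $O(\log(1/\varepsilon))$ iterations by the gradient method with independent, agent-dependent random step sizes, drawn from a suitable narrow density and normalized by the diagonal of the Hessian.
\end{abstract}

\end{frontmatter}

\section{Introduction}
Many large optimization problems are solved by processors that communicate over a network that cannot be fully secured. The resulting decision, such as a dispatch or an allocation, is often public. The utility function behind it is more sensitive, because it describes the priorities of the decision maker and predicts its future decisions. The messages should therefore disclose as little as possible beyond the decision itself.

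Farokhi, Shames, Rabbat, and Johansson~\cite{farokhi} studied this problem for gradient ascent on a quadratic utility, with one coordinate per agent. They recommended that each agent draw its step sizes at random, which costs nothing in accuracy, and they supported this by counting the equations and unknowns that the eavesdropper faces. Such a count does not measure how much is learned. It also leaves open whether additive noise, a Newton-type method (which they proposed for future study), or an entirely different protocol would do better. Here we answer the following question: \emph{how much must any algorithm reveal about the utility, beyond its optimizer, in order to reach accuracy $\varepsilon$, and which algorithm reveals the least?}

Let $r$ be the number of free entries of the Hessian, minus one for its scale. For a fixed connected network without secret keys, an unconstrained problem, and a prior density satisfying Assumption~\ref{as:prior} below, the least leakage is $(r/2+o(1))\log\log(1/\varepsilon)$ (Theorem~\ref{tho:main}). Thus no protocol keeps the leakage bounded, although the unavoidable growth is very slow. Moreover, a suitably tuned version of the recommendation in~\cite{farokhi} is asymptotically optimal, including the constant, among \emph{all} protocols. The tuning matters: step sizes from a finite set, as in~\cite{farokhi}, have infinite leakage (Remark~\ref{rem:finite}).

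Private or random step sizes have since been used in several privacy-preserving algorithms~\cite{lou,wangpoor,gao}. Their guarantees concern a particular algorithm, and take the form of non-uniqueness of the private data or an entropy bound for a gradient. On the negative side, Nozari, Tallapragada, and Cort\'es~\cite{nozari} showed that perturbing the messages of an asymptotically stable algorithm by vanishing noise cannot give differential privacy. That argument compares problems with different optimizers. Similarly, the mutual-information lower bound of Li et al.~\cite{li} comes from the outputs and the data of corrupted nodes. Neither obstruction applies once the optimizer is given. Information revealed beyond a function value is a classical topic for two parties with finite inputs~\cite{kushilevitz,baryehuda}, and the number of bits needed to solve linear systems is studied in~\cite{vempala}. To our knowledge, neither the order of growth nor the constant of the least leakage was known in the present setting.

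The proofs borrow several ideas. The upper bound follows the mixture and Hellinger-distance methods of Clarke and Barron~\cite{clarke} and Haussler and Opper~\cite{haussler}. The lower bound starts from the fact that public discussion cannot create dependence between independent inputs, familiar from secret-key agreement~\cite{maurer}. It also uses Kaufman's averaging over projections~\cite{kaufman} and a scale-by-scale decomposition of entropy, as in Hochman and Shmerkin~\cite{hochman}. The new step is to charge each gain in accuracy to a total budget of dependence that is bounded by the leakage.

The paper is organized as follows. Section~\ref{sec:form} defines protocols and their leakage. Section~\ref{sec:upper} analyzes the gradient method with random step sizes. Section~\ref{sec:lower} proves the matching lower bound, and Section~\ref{sec:conc} concludes. Two elementary entropy estimates are proved in the appendices.

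\subsection{Notation}
Logarithms are natural, $\|\cdot\|$ is the Euclidean or spectral norm, and $\Id$ is the identity matrix. We write $H$, $h$, $I$, and $\KL$ for entropy, differential entropy, mutual information, and relative entropy. Positive constants $c,C,C_0,\dots$ depend only on the graph and the prior unless stated otherwise, and $c,C$ may change from line to line. The vector $Z=(Z_1,Z_2)$ is standard Gaussian and independent of everything else.

Besides the chain rule and data processing, we use the following standard facts~\cite{pw}. For any laws $R,R'$, the information $I(U;V)$ is at most $\KL(P_{U,V}\|R\otimes R')$ and at most $\E\KL(P_{V|U}\|R')$. For any bounded $f\geq0$ and any event $\mathcal{D}$,
\begin{equation}\label{eq:dv}
\E_P\log f\leq \KL(P\|R)+\log \E_Rf,\qquad
\KL(P\|R)\geq P(\mathcal{D})\log\frac1{R(\mathcal{D})}-\log2 .
\end{equation}
Finally, the entropy of an integer random variable is bounded in terms of its mean absolute value.

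\section{Problem Formulation}\label{sec:form}
Let $\mathcal{G}$ be a connected undirected graph on $\{1,\dots,n\}$, $n\geq2$, with edge set $\mathcal{E}$. Let $\SG$ be the space of symmetric matrices $Q=(q_{ij})$ whose off-diagonal entries vanish outside $\mathcal{E}$, and put
\[
r=\dim\SG-1=n+|\mathcal{E}|-1 .
\]
For a positive definite $Q\in\SG$ and $q\in\R^n$, consider the problem
\begin{equation}\label{eq:opt}
\max_{x\in\R^n}\ -\frac12x^\top Qx-q^\top x,
\end{equation}
whose solution is $x^*=-Q^{-1}q$.

\begin{assumption}\label{as:prior}
The pair $(Q,q)$ has a density $p$ on $\SG\times\R^n$ that is bounded, is continuous almost everywhere, and vanishes outside a compact set on which $Q$ is positive definite.
\end{assumption}

A \emph{protocol} has an arbitrary finite number $N$ of rounds. In round $t$, a prescribed agent $i(t)$ broadcasts a message $m_t$ in a standard Borel space. The message is drawn from a probability kernel that depends only on $Q$, on $q_{i(t)}$, and on the earlier messages. We write $\tau_t=(m_1,\dots,m_t)$ and $\tau=\tau_N$. At the end, agent $i$ computes an estimate $\hat x_i$ as a function of $(Q,q_i,\tau)$, which it need not announce. The protocol is \emph{$\varepsilon$-accurate} if $\E|\hat x_i-x_i^*|\leq\varepsilon$ for all $i$.

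\begin{remark}
In~\cite{farokhi}, agent $i$ uses only $q_i$ and row $i$ of $Q$, and hears only its neighbours. Our algorithm obeys these restrictions. Giving every agent all of $Q$ and all messages only strengthens the lower bound. It covers, for instance, protocols that use digits of $Q$ as encryption keys. Adaptive speaking orders are included through empty messages. Private random seeds are included by taking the conditional law of each message given the speaker's data and the earlier messages.
\end{remark}

The eavesdropper knows $\mathcal{G}$, $p$, and the protocol, and observes $\tau$. The optimizer is not confidential, so the \emph{leakage} of a protocol is defined as $I(Q,q;\tau\mid x^*)$. Since $q=-Qx^*$, it equals $I(Q;\tau\mid x^*)$.

\begin{problem}[Least Leakage]\label{prob:main}
Let $\mathcal{L}(\varepsilon)$ be the infimum of the leakage over all $\varepsilon$-accurate protocols. Determine the asymptotic behaviour of $\mathcal{L}(\varepsilon)$ as $\varepsilon\to0$, and find a protocol that attains it.
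\end{problem}

\section{Agent-Dependent Random Step Sizes}\label{sec:upper}
Fix a number of iterations $T\geq3$ and put $\sigma=1/\log T$. Starting from $x[0]=0$, agent $i$ computes and announces
\begin{equation}\label{eq:rule}
x_i[k+1]=x_i[k]-\alpha_i[k]\,(Qx[k]+q)_i,\qquad
\alpha_i[k]=\frac{e^{-\sigma\zeta_i[k]}}{n\,q_{ii}},\qquad 0\leq k<T.
\end{equation}
The $\zeta_i[k]$ are private and independent, with density $2\sin^2(\pi z)$ on $[0,1]$. The estimate is $\hat x=x[T]$.

Let $D$ be the diagonal part of $Q$, let $B=D^{-1/2}QD^{-1/2}$, and let $\Xi[k]$ be the diagonal matrix with entries $e^{-\sigma\zeta_i[k]}\in[1/e,1]$. Define
\[
\tilde x[k]=x[k]-x^*,\qquad z[k]=D^{1/2}\tilde x[k],\qquad g[k]=D^{-1}Q\tilde x[k]=D^{-1/2}Bz[k].
\]
Then
\begin{equation}\label{eq:dyn}
x[k+1]=x[k]-\tfrac1n\Xi[k]g[k],\qquad z[k+1]=\big(\Id-\tfrac1n\Xi[k]B\big)z[k].
\end{equation}
The matrix $B$ is positive definite with trace $n$, so $\|B\|<n$. In particular, almost surely no $\tilde x[k]$ vanishes.

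\begin{lemma}\label{lem:conv}
For all values of the step sizes, $\tilde x[k+1]^\top Q\tilde x[k+1]\leq(1-c)\,\tilde x[k]^\top Q\tilde x[k]$.
\end{lemma}

\begin{proof}
We have $\tilde x^\top Q\tilde x=z^\top Bz$. With $y=Bz[k]$, one iteration decreases this quantity by
\[
\tfrac2n y^\top\Xi[k] y-\tfrac1{n^2}y^\top\Xi[k] B\,\Xi[k] y\geq\tfrac1n y^\top\Xi[k] y\geq\frac{\lambda_{\min}(B)}{en}\,z[k]^\top Bz[k].
\]
By compactness, $\lambda_{\min}(B)\geq c$.
\end{proof}

A random step size hides a partial derivative poorly when that derivative is close to zero. We therefore need to control the margin
\[
\kappa=\min_{0\leq k<T}\ \min_i\ \frac{|g_i[k]|}{\|\tilde x[k]\|}.
\]

\begin{lemma}\label{lem:margin}
(i) $\PP(\kappa<\sigma)\to0$ as $T\to\infty$. (ii) $\PP(\kappa<\delta)\leq CT\sigma^{-1}\delta^{1/(2n)}$ for all $\delta>0$.
\end{lemma}

\begin{proof}
(i) Among the unit eigenvectors for the smallest eigenvalue of $B$, choose one, $\chi$, with minimal support $\mathcal{V}$. Up to sign, it is the only unit minimizer of the Rayleigh quotient supported in $\mathcal{V}$, since otherwise a linear combination would have smaller support. Hence $\pm\chi$ is determined by the principal submatrix of $Q$ indexed by $\mathcal{V}$. If $\mathcal{V}$ is a proper subset, there is an edge $\{i,j\}$ with $i\notin\mathcal{V}$ and $j\in\mathcal{V}$. The equation $(B\chi)_i=0$ then determines $q_{ij}$ from the other entries, which is an event of probability zero. So, almost surely, the smallest eigenvalue is simple and $\chi$ has no zero entry.

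Given $Q$, the vector $z[0]$ has a density. Thus, almost surely, $\chi^\top z[0]\neq0$ and none of the vectors $B(\Id-B/n)^kz[0]$, $k\geq0$, has a zero entry. Fix $(Q,q)$ with all these properties. In the rest of this part, constants may depend on $(Q,q)$.

Let $\gamma_1>\gamma_2>0$ be the two largest eigenvalues of $\Id-B/n$. Let $\varrho[k]$ be the tangent of the angle between $z[k]$ and the line through $\chi$. By~\eqref{eq:dyn}, $z[k+1]$ is within $\sigma\|z[k]\|$ of $(\Id-B/n)z[k]$. For small $\sigma$, as long as $\varrho[k]\leq\varrho[0]+1$, this gives
\[
\varrho[k+1]\leq\frac{\gamma_2\varrho[k]+\sigma(1+\varrho[k])}{\gamma_1-\sigma(1+\varrho[k])}\leq\frac{\gamma_2}{\gamma_1}\varrho[k]+C\sigma .
\]
By induction, $\varrho[k]\leq(\gamma_2/\gamma_1)^k\varrho[0]+C\sigma$ for all $k$. Since $B\chi$ has no zero entry, there is $k_0$ such that $\min_i|g_i[k]|\geq c\|\tilde x[k]\|$ for all $k\geq k_0$ and all small $\sigma$. The same holds for $k<k_0$, because $z[k]\to(\Id-B/n)^kz[0]$ as $\sigma\to0$, uniformly in the $\zeta_i[k]$. Hence $\PP(\kappa<\sigma\mid Q,q)=0$ for large $T$, and dominated convergence proves~(i).

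(ii) Let $0<t\leq1$, and let $j$ be equal or adjacent to $i$. Given all the other random variables up to iteration $k$, the entry $g_i[k+1]$ is an affine function of $e^{-\sigma\zeta_j[k]}$ with slope $-q_{ij}g_j[k]/(nq_{ii})$. The density of $e^{-\sigma\zeta_j[k]}$ is at most $C/\sigma$, so
\[
\PP\big(|g_i[k+1]|<t\,|q_{ij}g_j[k]|\big)\leq Ct/\sigma.
\]
Also $\PP(|q_{ij}|<t)\leq Ct$, and $\PP(|g_i[0]|<t\|\tilde x[0]\|)\leq Ct$ because $g_i[0]=q_i/q_{ii}$. Outside an event of probability $CTt/\sigma$, we therefore have $|g_i[0]|\geq t\|\tilde x[0]\|$ and $|g_i[k+1]|\geq t^2|g_j[k]|$ for all such $i,j$ and all $k<T$. By connectivity, $|g_i[k]|\geq t^{2n}\|g[k-n]\|_\infty$ for $k\geq n$, while $|g_i[k]|\geq t^{2n}\|\tilde x[0]\|$ for $k<n$. Lemma~\ref{lem:conv} now gives $\kappa\geq ct^{2n}$, which proves~(ii).
\end{proof}

Let $P_{Q,x}$ be the law of the iterates when the parameters are $(Q,-Qx)$. Define the tube
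\[
\mathcal{U}(Q,\rho)=\{Q''\in\SG:\ \|Q''-tQ\|\leq\rho\text{ for some }t\in[1,2]\}.
\]
Choose $\rho_0\in(0,1)$ so that $\lambda_{\min}(Q)\geq2\rho_0$ on the support of $p$.

\begin{lemma}\label{lem:tv}
Let $(Q,-Qx)$ lie in the support of $p$, with $x\neq0$. Let $\rho\leq\rho_0$, $\delta>0$, and $Q''\in\mathcal{U}(Q,\rho)$. The total variation distance between $P_{Q,x}$ and $P_{Q'',x}$ is at most $P_{Q,x}(\kappa<\delta)+C\sqrt T\rho/(\delta\sigma)$.
\end{lemma}

\begin{proof}
The vector $g=D^{-1}Q\tilde x$ is unchanged when $Q$ is scaled. Hence the corresponding vector $g''$ for $Q''$ satisfies $\|g''-g\|\leq C_0\rho\|\tilde x\|$. We may assume $C_0\rho\leq\delta/2$, since otherwise the claim is trivial. Call a state $\tilde x$ good if $\min_i|g_i|\geq\delta\|\tilde x\|>0$. At a good state, $g_i$ and $g_i''$ have the same sign and $|\log(g_i''/g_i)|\leq C\rho/\delta$. By~\eqref{eq:dyn}, the two transition laws then differ by a shift of each $\zeta_i$ of size at most $d=C\rho/(\delta\sigma)$.

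The square root of the density of $\zeta_i$ has a derivative of squared $L^2$ norm $\pi^2$. The Hellinger affinity $\int\sqrt{dP\,dP'}$ of the two transition laws is therefore at least $1-n\pi^2d^2/2$.

Let $\tilde P$ be the law of the chain that uses $Q''$ at good states and $Q$ elsewhere. Integrating out one iteration at a time shows that its affinity with $P_{Q,x}$ is at least $1-CTd^2$. Their total variation distance is thus at most $C\sqrt Td$. The chains $\tilde P$ and $P_{Q'',x}$ can be coupled to agree until the first state that is not good. Under $\tilde P$, such a state occurs before time $T$ with probability at most $P_{Q,x}(\kappa<\delta)+C\sqrt Td$. The triangle inequality completes the proof.
\end{proof}

The next theorem bounds the leakage of the whole trajectory.

\begin{theorem}\label{tho:upper}
Under Assumption~\ref{as:prior}, the leakage of~\eqref{eq:rule} is at most $(r/2+o(1))\log T$ as $T\to\infty$. With $T=\lceil C\log(1/\varepsilon)\rceil$ and $\varepsilon\to0$, the method is $\varepsilon$-accurate and its leakage is at most $(r/2+o(1))\log\log(1/\varepsilon)$.
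\end{theorem}

\begin{proof}
Let $R$ be the uniform law on the union of the tubes $\mathcal{U}(Q,\rho_0)$ over the support of $p$. A tube surrounds a segment in a space of dimension $r+1$, so $R(\mathcal{U}(Q,\rho))\geq c\rho^r$ for $\rho\leq\rho_0$. Put $\bar P_x=\int P_{Q'',x}R(dQ'')$ and
\[
\iota=\log\frac{dP_{Q,x^*}}{d\bar P_{x^*}}(\tau),
\]
with $\iota=+\infty$ on any singular part. The leakage is at most $\E\iota$.

Fix $(Q,x)$, let $\Delta$ be the bound in Lemma~\ref{lem:tv}, and let $\mathcal{D}=\{e^\iota>2/R(\mathcal{U}(Q,\rho))\}$. Then
\[
P_{Q,x}(\mathcal{D})\geq\frac{2\bar P_x(\mathcal{D})}{R(\mathcal{U}(Q,\rho))}\geq2\big(P_{Q,x}(\mathcal{D})-\Delta\big),
\]
so $P_{Q,x}(\mathcal{D})\leq2\Delta$. Averaging over the prior gives
\begin{equation}\label{eq:tail}
\PP\big(\iota>r\log(1/\rho)+C\big)\leq2\PP(\kappa<\delta)+C\sqrt T\rho/(\delta\sigma).
\end{equation}
For $\delta=\sqrt\rho$, Lemma~\ref{lem:margin}(ii) bounds the right-hand side by $CT^2\rho^{1/(4n)}$. As this holds for every $\rho\leq\rho_0$, we get $\E[\max(\iota,0)^2]\leq C\log^2T$. For $\delta=\sigma$ and $\rho=\sigma^3/\sqrt T$, Lemma~\ref{lem:margin}(i) and~\eqref{eq:tail} give
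\begin{equation}\label{eq:density}
\PP\big(\iota>\tfrac r2\log T+3r\log\log T+C\big)\to0 .
\end{equation}
By the Cauchy--Schwarz inequality, the event in~\eqref{eq:density} contributes $o(\log T)$ to $\E\iota$. This proves the first claim. The second follows from Lemma~\ref{lem:conv}.
\end{proof}

\begin{remark}
For any fixed $\beta>1/2$, no estimator based on $(\tau,x^*)$ locates $Q/\operatorname{tr}Q$ to within $T^{-\beta}$, except with vanishing probability. Indeed, $(Q,x^*)$ has a bounded, compactly supported density, so the success probability would be at most $CT^{-r\beta}$ if $\tau$ were drawn from $\bar P_{x^*}$. By~\eqref{eq:density}, the true success probability is at most $o(1)+CT^{r/2-r\beta}\log^{3r}T$.
\end{remark}

\begin{remark}\label{rem:finite}
Suppose instead that the step sizes come from a known finite set of positive numbers. Given $x^*$ and the first two iterates, the equation $x_i[0]-x_i[1]=\alpha_i[0](Q(x[0]-x^*))_i$ confines $Q$ to finitely many hyperplanes. These have probability zero given $x^*$ and $x[0]$ alone, so the leakage is infinite.
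\end{remark}

\section{Arbitrary Protocols}\label{sec:lower}
For the lower bound, we draw a second Hessian from the posterior of the eavesdropper. The two Hessians attribute different linear functions of $x^*$ to each agent. If the leakage is small, the functions attributed to two neighbours must stay nearly independent, whichever Hessian is used for each of them. A determinant prevents exact independence, and the resulting dependence has to be paid for again at each scale of accuracy. This forces the two Hessians to be close, which in turn requires a large leakage.

\subsection{Uniform Priors and a Second Hessian}
Fix a spanning tree of $\mathcal{G}$. Let $\mathcal{P}$ consist of both orientations of each tree edge and one orientation of each remaining edge. Let $\mathcal{P}'$ consist of the reversed pairs. Both sets have $r$ elements.

\begin{lemma}\label{lem:coord}
For all positive definite $Q\in\SG$ outside a closed null set, $(Q^{-1})_{ij}\neq0$ for every edge, and the linear maps
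\[
\Delta\mapsto\big((\Delta Q^{-1})_{ij}\big)_{(i,j)\in\mathcal{P}},\qquad
\Delta\mapsto\big((\Delta Q^{-1})_{ij}\big)_{(i,j)\in\mathcal{P}'}
\]
on $\SG$ have rank $r$.
\end{lemma}

\begin{proof}
All the entries involved are rational in $Q$, so one example for each property suffices. For $(Q^{-1})_{ij}$, perturb $\Id$ on the single edge $\{i,j\}$. For the first map, let $Q=\Id+tA$, where $A$ is the adjacency matrix of the tree and $t>0$ is small. Let $\Delta$ be in the kernel, let $\Lambda$ be its diagonal part, and put $R=\Delta-\Lambda Q$. Then $R$ is supported on the edges, and $R_{ij}=R_{ji}$ on the edges outside the tree. Its largest entry in absolute value is therefore attained at some $(i,j)\in\mathcal{P}$. There,
\[
0=(\Delta Q^{-1})_{ij}=(RQ^{-1})_{ij}=R_{ij}+O(t)|R_{ij}|,
\]
so $R=0$. The symmetry of $\Delta=\Lambda Q$ along the tree makes $\Lambda$ a multiple of $\Id$. The kernel is thus the line through $Q$, and the rank is $r$. The same argument applies to $\mathcal{P}'$.
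\end{proof}

Call a closed axis-parallel box $\mathcal{B}\times\mathcal{C}\subset\SG\times\R^n$ of positive volume \emph{admissible} if
\begin{itemize}
\item every $Q\in\mathcal{B}$ is positive definite and has the properties in Lemma~\ref{lem:coord};
\item all entries of $Q'Q^{-1}-\Id$ are at most $1/10$ in absolute value for $Q,Q'\in\mathcal{B}$;
\item the sides of $\mathcal{C}$ have length at most one.
\end{itemize}
\emph{Up to and including Theorem~\ref{tho:local}, the prior is uniform on an admissible box.} Constants may depend on the box, but never on the protocol or on $\varepsilon$.

Fix an $\varepsilon$-accurate protocol and put
\[
S=\lfloor\log(1/\varepsilon)\rfloor,\qquad K=I(Q;x^*,\tau),\qquad \bar K=K+\log S .
\]
We assume $S\geq2$ and $K<\infty$. The optimizer is bounded and has a bounded density given $Q$, so $I(Q;x^*)\leq C$. The leakage thus lies between $K-C$ and $K$.

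Let $Q'$ be a conditionally independent copy of $Q$ given $(x^*,\tau)$. The joint law of $(Q,Q',x^*,\tau)$ is symmetric in $Q$ and $Q'$, and
\begin{equation}\label{eq:replica}
I(Q';Q,x^*,\tau)=K .
\end{equation}
Put $M=Q'Q^{-1}$, $u=Qx^*=-q$, and $u'=Q'x^*=Mu$. We work with one edge at a time and label it $\{1,2\}$. Define
\[
X=(u_1,u_2),\qquad a=M_{12}/M_{11},\qquad b=M_{21}/M_{22},
\]
so that $|a|,|b|\leq1/9$. Let $\cF_t$ be the $\sigma$-algebra generated by $(Q,\tau_t)$, and let $\cH_t$ be generated by $(Q,Q',u_3,\dots,u_n,\tau_t)$. Stopping times always refer to $(\cF_t)$ and take values in $\{0,\dots,N\}$.

Given $\cF_t$, the variables $u_1,\dots,u_n$ are independent, and the conditional law $\mu_{i,t}$ of $u_i$ changes only when agent $i$ speaks. This follows by induction: given $\cF_{t-1}$, the pair $(u_{i(t)},m_t)$ is independent of the other $u_i$. The conditional law of $X$ given $\cF_t$ is thus $\mu_t=\mu_{1,t}\otimes\mu_{2,t}$. Let $\nu_t$ be its conditional law given $\cH_t$. For every stopping time $\theta$, this independence and~\eqref{eq:replica} give
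\begin{equation}\label{eq:transfer}
\E[\nu_\theta\mid\cF_\theta]=\mu_\theta,\qquad
\E\KL(\nu_\theta\|\mu_\theta)=I(X;Q'\mid\cF_\theta,u_3,\dots,u_n)\leq K .
\end{equation}

\subsection{Dependence Between Two Neighbours}
Let $U$ have a compactly supported law $\nu$ on $\R^2$. For $|v|,|w|\leq1/2$, define
\[
L_{v,w}=\begin{bmatrix}1&v\\w&1\end{bmatrix},\qquad
Y=L_{v,w}U+e^{-s}Z,\qquad F_{v,w}(\nu,s)=I(Y_1;Y_2).
\]
By data processing, $F_{v,w}$ is nondecreasing in $s\in\R\cup\{\infty\}$. For finite $s$, put $\phi(\nu,s)=I(U;U+e^{-s}Z)$. This is nondecreasing in $s$, whereas $\phi(\nu,s)-2s=h(U+e^{-s}Z)-h(Z)$ is nonincreasing. For a positive even integer $W$, let
\begin{align*}
\Gamma(\nu,s)&=\phi(\nu,s)+\big[2W-\phi(\nu,s+W)+\phi(\nu,s)\big],\\
V(\nu,s)&=\sum_{(v,w)}\big[F_{v,w}(\nu,s+W)-F_{v,w}(\nu,s-W)\big].
\end{align*}
The sum runs over the four pairs $(0,0)$, $(a,0)$, $(0,b)$, and $(a,b)$. Both terms of $\Gamma$ are nonnegative. A small value of $\Gamma$ says that $\nu$ looks like a point at scales coarser than $e^{-s}$, and like a smooth density at the next $W$ finer scales. The following lemma shows that such a law carries dependence near scale $e^{-s}$.

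\begin{lemma}\label{lem:static}
There is an absolute constant $\gamma>0$ such that, for all $\nu,s,W$ as above and all $|a|,|b|\leq1/4$, the inequality $\Gamma(\nu,s)\leq\gamma W$ implies $|ab|\leq2V(\nu,s)$.
\end{lemma}

\begin{proof}
Put $\Delta(t)=\phi(\nu,t+1)-\phi(\nu,t-1)$. Divide each of $[s-W,s]$ and $[s,s+W]$ into $W/2$ intervals of length two. The hypothesis yields midpoints $s_1<s<s_2$ with $\Delta(s_1)\leq2\gamma$ and $4-\Delta(s_2)\leq2\gamma$.

Let $h_t(v,w)=h(L_{v,w}U+e^{-t}Z)$ on $[-1/2,1/2]^2$. The singular values of $L_{v,w}$ lie in $[1/2,3/2]$, so the covariance of $L_{v,w}^{-1}Z$ lies between $e^{-2}\Id$ and $e^2\Id$. Adding independent noise decreases information and increases entropy. Therefore
\begin{align*}
h_t(v,w)-h(e^{-t}Z)&=I(U;U+e^{-t}L_{v,w}^{-1}Z)\in\big[\phi(\nu,t-1),\,\phi(\nu,t+1)\big],\\
h_t(v,w)-\log(1-vw)&=h(U+e^{-t}L_{v,w}^{-1}Z)\in\big[h(U+e^{-t-1}Z),\,h(U+e^{-t+1}Z)\big].
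\end{align*}
These intervals have lengths $\Delta(t)$ and $4-\Delta(t)$. Hence the functions $f_1=h_{s_1}$ and $f_2=h_{s_2}-\log(1-vw)$ oscillate by at most $2\gamma$.

By~\ref{app:smooth}, their third derivatives are bounded by an absolute constant $C_0$. Comparison with a mixed difference quotient of step $\gamma^{1/3}\leq1/4$ gives
\[
|\partial_v\partial_wf_j|\leq(4+2C_0)\gamma^{1/3}\leq\tfrac18\qquad\text{on }[-1/4,1/4]^2,
\]
once $\gamma$ is small enough. Write $\Box f=f(a,b)-f(a,0)-f(0,b)+f(0,0)$. Then $|\Box f_j|\leq|ab|/8$, and so
\[
|\Box h_{s_2}-\Box h_{s_1}|\geq|\log(1-ab)|-\tfrac14|ab|\geq\tfrac12|ab| .
\]
Finally, $F_{v,w}(\nu,t)=h(Y_1)+h(Y_2)-h_t(v,w)$. The first term does not depend on $w$ and the second does not depend on $v$, so $\Box F(\nu,t)=-\Box h_t$. By monotonicity of $F$, the left-hand side above is at most $V(\nu,s)$.
\end{proof}

Next, we bound the total amount of dependence available during the protocol.

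\begin{lemma}\label{lem:budget}
Fix one of the four pairs $(v,w)$ and write $F_t(s)=F_{v,w}(\nu_t,s)$. There is a nondecreasing process $(c_t)$, with $c_0=0$, such that $F_t(s)+c_t$ is an $(\cH_t)$-submartingale for every $s\in\R\cup\{\infty\}$, and
\[
\E[F_N(\infty)+c_N]\leq2K+C .
\]
\end{lemma}

\begin{proof}
Let $d_t=I(m_t;x^*\mid u_{i(t)},Q,Q',\tau_{t-1})$. By symmetry, $d_t$ is unchanged if $u_{i(t)}$ is replaced by $u'_{i(t)}$. The definition of a protocol gives $I(m_t;x^*\mid u_{i(t)},Q,\tau_{t-1})=0$. Hence
\[
d_t\leq I(m_t;x^*,Q'\mid u_{i(t)},Q,\tau_{t-1})=I(m_t;Q'\mid x^*,Q,\tau_{t-1}),
\]
and $\sum_td_t\leq K$ by~\eqref{eq:replica}.

Let $\ell=L_{v,w}X$ and $Y=\ell+e^{-s}Z$. In round $t$, put $(j,j')=(2,1)$ if $i(t)=2$, and $(j,j')=(1,2)$ otherwise. Together with $\cH_{t-1}$, the variable $\ell_j$ determines $u_{i(t)}$ or $u'_{i(t)}$. For example, if $i(t)=1$ and $v=a$, then $u_1'=M_{11}\ell_1+\sum_{k\geq3}M_{1k}u_k$. Since $\ell$ and $u_3,\dots,u_n$ are functions of $(x^*,Q,Q')$, the chain rule gives
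\begin{equation}\label{eq:defect}
I(m_t;\ell_{j'}\mid\ell_j,\cH_{t-1})\leq d_t .
\end{equation}

Let $I_{t-1}$ denote information computed under the conditional law given $\cH_{t-1}$, without averaging over $\cH_{t-1}$. Define $c_t-c_{t-1}=I_{t-1}(m_t;\ell_{j'})$. Expanding $I_{t-1}(Y_j,m_t;Y_{j'})$ in two ways yields
\[
\E[F_t(s)\mid\cH_{t-1}]+I_{t-1}(m_t;Y_{j'})=F_{t-1}(s)+I_{t-1}(m_t;Y_{j'}\mid Y_j).
\]
By data processing, $I_{t-1}(m_t;Y_{j'})\leq c_t-c_{t-1}$, which gives the submartingale inequality. For $s=\infty$, taking expectations and using~\eqref{eq:defect} gives $\E[F_t(\infty)+c_t]\leq\E F_0(\infty)+K$ for every $t$.

Finally, the image of $\mu_0$ under $L_{v,w}$ has a bounded density with respect to the uniform law on a fixed square. That law is a product, so $F_0(\infty)\leq\KL(\nu_0\|\mu_0)+C$. By~\eqref{eq:transfer}, $\E F_0(\infty)\leq K+C$. This proves the bound and the integrability of all the processes.
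\end{proof}

\subsection{Resolution of the Posterior}
To apply Lemma~\ref{lem:static}, we need times at which $\Gamma(\nu_t,s)$ is small. A general protocol may disclose digits in any order, so their existence requires proof.

For a real random variable $U$ with compactly supported law $\mu$, and an integer $k\geq0$, define
\[
H_k(\mu)=H(\lfloor e^kU\rfloor),\qquad
\lambda_\mu^k(y)=\max_{l\in\{0,\dots,k\}}\big\{l+\log\mu([y-e^{-l},y+e^{-l}])\big\}.
\]
We show in~\ref{app:scale} that, with an absolute constant $C$,
\begin{gather}
|H_k(\mu)-I(U;U+e^{-k}Z_1)|\leq C,\label{eq:cells}\\
0\leq H_k(\mu)-k+\int\lambda_\mu^k\,d\mu\leq\log(4k+4).\label{eq:level}
\end{gather}
At a stopping time $\theta$, put $\omega_i(k)=\mu_{i,\theta}([u_i-e^{-k},u_i+e^{-k}])$ for $i=1,2$, and let
\[
\lambda_i=\max_{0\leq k\leq S}\{k+\log\omega_i(k)\},\qquad
\lambda_{12}=\max_{0\leq k\leq S}\{k+\log\omega_1(k)+\log\omega_2(k)\},
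\]
with maxima over integers. Since $\omega_i(0)=1$, we have $0\leq\lambda_{12}\leq\lambda_i\leq S$. Define $\xi=(\lambda_1-\lambda_{12})+(\lambda_2-\lambda_{12})$.

\begin{lemma}\label{lem:proj}
At every stopping time, $\E\xi\leq C\bar K$.
\end{lemma}

\begin{proof}
Let $\ell=u_1+au_2$ and $Y=\ell+e^{-S}Z_1$. Lemma~\ref{lem:budget} for the pair $(a,0)$ and optional stopping give
\begin{equation}\label{eq:proj1}
2K+C\geq I(\ell;u_2\mid\cH_\theta)\geq I(Y;u_2\mid\cH_\theta)=I(Y;\ell\mid\cH_\theta)-I(Y;u_1\mid u_2,\cH_\theta).
\end{equation}
In the last term, $Y$ may be replaced by $u_1+e^{-S}Z_1$. As conditioning reduces entropy, \eqref{eq:cells} and~\eqref{eq:level} give
\begin{equation}\label{eq:proj2}
I(Y;u_1\mid u_2,\cH_\theta)\leq I(u_1+e^{-S}Z_1;u_1\mid\cF_\theta)\leq S-\E\lambda_1+C\log S .
\end{equation}
For the other term, define
\[
\psi(v)=\mu_\theta\big\{y\in\R^2:\ |y_1-u_1+v(y_2-u_2)|\leq e^{-S}\big\}.
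\]
Consider the laws of $\lfloor e^S(y_1+ay_2)\rfloor$ for $y\sim\nu_\theta$ and for $y\sim\mu_\theta$. Their relative entropy is at most $\KL(\nu_\theta\|\mu_\theta)$, and the second law gives the value $\lfloor e^S\ell\rfloor$ a mass of at most $\psi(a)$. Entropy equals cross-entropy minus relative entropy, so~\eqref{eq:transfer} and~\eqref{eq:cells} yield
\begin{equation}\label{eq:proj3}
I(Y;\ell\mid\cH_\theta)\geq-\E\log\psi(a)-K-C .
\end{equation}

Let $a''$ be defined like $a$, with $Q'$ replaced by a matrix $Q''$ that is uniform on $\mathcal{B}$ and independent of $(Q,x^*,\tau)$. Given $Q$, the variable $a''$ has a density bounded by $C$. Indeed, $((Q''Q^{-1})_{11},(Q''Q^{-1})_{12})$ is an affine function of the two free entries $(q''_{11},q''_{12})$. Its determinant is a principal minor of $Q^{-1}$, which is bounded below, and $(Q''Q^{-1})_{11}\in[0.9,1.1]$.

Let $\Delta\in[-1,1]^2$, and let $k$ be the largest integer in $[0,S]$ with $\|\Delta\|_\infty\leq e^{-k}$. Then
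\[
\PP\big(|\Delta_1+a''\Delta_2|\leq e^{-S}\mid Q\big)\leq Ce^{k-S}.
\]
This is trivial if $\|\Delta\|_\infty\leq2e^{-S}$. Otherwise, the event is empty when $|\Delta_1|>|\Delta_2|$, and confines $a''$ to an interval of length at most $2e^{k+1-S}$ when $|\Delta_1|\leq|\Delta_2|$. Integrating over $\Delta=y-X$ with $y\sim\mu_\theta$, we obtain
\[
\E[\psi(a'')\mid Q,x^*,\tau]\leq C\sum_{k=0}^Se^{k-S}\omega_1(k)\omega_2(k)\leq CSe^{\lambda_{12}-S}.
\]
Now apply the first inequality in~\eqref{eq:dv} to $f=\psi(a)e^{S-\lambda_{12}}$, comparing the true law with the law under which $Q'$ is independent of $(Q,x^*,\tau)$. By~\eqref{eq:replica},
\[
\E\log\psi(a)\leq\E\lambda_{12}-S+K+C\log S .
\]
Together with~\eqref{eq:proj1}--\eqref{eq:proj3}, this gives $\E(\lambda_1-\lambda_{12})\leq4K+C\log S$. Exchanging the two agents completes the proof.
\end{proof}

Let $\bar\lambda_{i,t}=\int\lambda^S_{\mu_{i,t}}d\mu_{i,t}$. For an integer $s$, let $\mathcal{A}(s)$ be the event that $\max(\bar\lambda_{1,t},\bar\lambda_{2,t})\geq s$ for some $t\leq N$. Let $\theta(s)$ be the first such $t$, or $N$ if there is none. This stopping time is nondecreasing in $s$, and $\mathcal{A}(s)\in\cF_{\theta(s)}$.

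\begin{lemma}\label{lem:front}
There is a constant $C_1$ such that, whenever $C_1\leq s\leq S/2$ and $W\leq S/2$,
\[
\PP(\mathcal{A}(s))\geq1-C/S,\qquad \E\big[\Gamma(\nu_{\theta(s)},s)\,\mathbf{1}_{\mathcal{A}(s)}\big]\leq C\bar K .
\]
\end{lemma}

\begin{proof}
We have $x_1^*=\sum_j(Q^{-1})_{1j}u_j$ and $|(Q^{-1})_{12}|\geq c$. Solving for $u_2$ with $\hat x_1$ in place of $x_1^*$ gives an estimate $\hat u_2$ with $\E|\hat u_2-u_2|\leq Ce^{-S}$. It is a function of $Q$, $\tau$, and $(u_j)_{j\neq2}$. Given these variables, $u_2$ has law $\mu_{2,N}$. Thus
\[
\E H_S(\mu_{2,N})\leq H\big(\lfloor e^Su_2\rfloor-\lfloor e^S\hat u_2\rfloor\big)\leq C .
\]
Outside $\mathcal{A}(s)$, inequality~\eqref{eq:level} gives $H_S(\mu_{2,N})\geq S-\bar\lambda_{2,N}\geq S/2$. Markov's inequality proves the first claim.

Write $\theta=\theta(s)$, $\mathcal{A}=\mathcal{A}(s)$, and $\bar\lambda_i=\bar\lambda_{i,\theta}=\E[\lambda_i\mid\cF_\theta]$. The laws $\mu_{i,0}$ have bounded densities, so we can choose $C_1$ larger than both $\bar\lambda_{i,0}$. At most one of the two levels changes in a round. On $\mathcal{A}$, the number $s$ therefore lies between $\bar\lambda_1$ and $\bar\lambda_2$. Given $\cF_\theta$, the variables $\lambda_1$ and $\lambda_2$ are independent, so Jensen's inequality gives
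\[
\E|\bar\lambda_1-\bar\lambda_2|\leq\E|\lambda_1-\bar\lambda_2|\leq\E|\lambda_1-\lambda_2|\leq\E\xi .
\]
It follows that $\E[|\lambda_1-s|\mathbf{1}_{\mathcal{A}}]\leq2\E\xi$.

Let $k^*$ attain the maximum in $\lambda_{12}$. Then $k^*\geq\lambda_{12}\geq\lambda_1-\xi$ and $\log\omega_1(k^*)\geq\lambda_{12}-\lambda_2\geq-\xi$. Since $\omega_1$ is nonincreasing,
\[
\lambda^s_{\mu_{1,\theta}}(u_1)\geq\min(k^*,s)+\log\omega_1(k^*)\geq s-|\lambda_1-s|-2\xi .
\]
Also $\lambda^{s+W}_{\mu_{1,\theta}}(u_1)\leq\lambda_1$, because $s+W\leq S$. By~\eqref{eq:level},
\begin{align*}
H_s(\mu_{1,\theta})&\leq\E\big[|\lambda_1-s|+2\xi\bigm|\cF_\theta\big]+C\log S,\\
H_{s+W}(\mu_{1,\theta})&\geq W-\E\big[|\lambda_1-s|\bigm|\cF_\theta\big].
\end{align*}
The same bounds hold for agent~2. As $\mu_\theta$ is a product, \eqref{eq:cells} shows that $\phi(\mu_\theta,k)$ is within $C$ of $H_k(\mu_{1,\theta})+H_k(\mu_{2,\theta})$. Lemma~\ref{lem:proj} now gives $\E[\Gamma(\mu_\theta,s)\mathbf{1}_{\mathcal{A}}]\leq C\bar K$.

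It remains to pass from $\mu_\theta$ to $\nu_\theta$. Let $G_k$ be the law of $e^{-k}Z$. By~\eqref{eq:transfer},
\[
\phi(\mu_\theta,k)-\E[\phi(\nu_\theta,k)\mid\cF_\theta]=\E\big[\KL(\nu_\theta*G_k\,\|\,\mu_\theta*G_k)\bigm|\cF_\theta\big].
\]
This quantity is nonnegative and has expectation at most $K$. Using it for $k=s$ and $k=s+W$ shows that replacing $\mu_\theta$ by $\nu_\theta$ increases $\E[\Gamma\mathbf{1}_{\mathcal{A}}]$ by at most $K$.
\end{proof}

\subsection{The Least Leakage}
The next theorem shows that accuracy and small leakage together constrain the posterior sample $Q'$ along every edge.

\begin{theorem}\label{tho:local}
Let the prior be uniform on an admissible box. For every $\varepsilon$-accurate protocol with $S\geq2$ and $K<\infty$, every edge $\{i,j\}$, and every $\eta\in(0,1)$, the matrix $M=Q'Q^{-1}$ satisfies
\[
\PP\Big(|M_{ij}M_{ji}|>\frac{C(K+\log S)^2}{\eta^2S}\Big)\leq\eta .
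\]
\end{theorem}

\begin{proof}
Label the edge $\{1,2\}$. Let $W$ be the least even integer above $C_2\bar K/\eta$, where $C_2$ is a large constant. We may assume $S\geq C_3\bar K^2/\eta^2$ for a much larger constant $C_3$, since otherwise the claim follows from $|M_{12}M_{21}|\leq1$. Then $J=\lfloor S/(4W)\rfloor$ satisfies $J\geq S/(8W)$. For $j=1,\dots,J$, put
\[
s_j=(2j-1)W,\qquad\theta_j=\theta(s_j),\qquad V_j=V(\nu_{\theta_j},s_j)\geq0,
\]
and let $\theta_{J+1}=N$. For each of the four pairs, Lemma~\ref{lem:budget} and optional stopping give
\[
\E F_{\theta_j}(2jW)\leq\E F_{\theta_{j+1}}(2jW)+\E[c_{\theta_{j+1}}-c_{\theta_j}].
\]
Subtract $\E F_{\theta_j}(2(j-1)W)$ from both sides and sum over $j$. The right-hand side telescopes to at most $\E[F_N(\infty)+c_N]$. Hence $\sum_j\E V_j\leq C\bar K$, and we may fix $j$ with $\E V_j\leq C\bar K/J$.

By Lemma~\ref{lem:front} and Markov's inequality, each of the events
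\[
\mathcal{A}(s_j)^c,\qquad \mathcal{A}(s_j)\cap\{\Gamma(\nu_{\theta_j},s_j)>\gamma W\},\qquad\{V_j>3\E V_j/\eta\}
\]
has probability at most $\eta/3$. Outside them, Lemma~\ref{lem:static} gives
\[
|M_{12}M_{21}|\leq2|ab|\leq4V_j\leq\frac{C\bar K}{J\eta}\leq\frac{C\bar K^2}{\eta^2S}.\qedhere
\]
\end{proof}

We can now solve Problem~\ref{prob:main}.

\begin{theorem}\label{tho:main}
For every connected graph on $n\geq2$ vertices and every prior satisfying Assumption~\ref{as:prior},
\[
\lim_{\varepsilon\to0}\frac{\mathcal{L}(\varepsilon)}{\log\log(1/\varepsilon)}=\frac{n+|\mathcal{E}|-1}{2}.
\]
The gradient method~\eqref{eq:rule} with $T=\lceil C\log(1/\varepsilon)\rceil$ attains this limit.
\end{theorem}

\begin{proof}
In view of Theorem~\ref{tho:upper}, only the lower bound remains. First let the prior be uniform on an admissible box, and let $\varepsilon$ be small. We claim that every $\varepsilon$-accurate protocol satisfies
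\begin{equation}\label{eq:box}
I(Q;\tau\mid x^*)\geq\tfrac r2\log S-C\log\log S .
\end{equation}
The left-hand side is at least $K-C$, so we may assume $K\leq r\log S$. Apply Theorem~\ref{tho:local} with $\eta=1/\log S$. For $\delta=C(\log S)^4/S$, the event
\[
\mathcal{D}=\{|M_{ij}M_{ji}|\leq\delta\text{ for all edges }\{i,j\}\}
\]
has probability at least $1-|\mathcal{E}|/\log S$. On $\mathcal{D}$,
\[
\prod_{(i,j)\in\mathcal{P}}|M_{ij}|\ \prod_{(i,j)\in\mathcal{P}'}|M_{ij}|\leq\delta^r,
\]
so one of these two products is at most $\delta^{r/2}$.

If $Q$ and $Q'$ were independent, Lemma~\ref{lem:coord} and the compactness of $\mathcal{B}$ would give each of the vectors $(M_{ij})_{\mathcal{P}}$ and $(M_{ij})_{\mathcal{P}'}$ a bounded density on $[-1,1]^r$. The event $\mathcal{D}$ would then have probability at most
\[
C\operatorname{vol}\Big\{y\in[-1,1]^r:\ \prod_l|y_l|\leq\delta^{r/2}\Big\}\leq C\delta^{r/2}\log^{r-1}(1/\delta).
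\]
By~\eqref{eq:replica} and the second inequality in~\eqref{eq:dv},
\[
K\geq I(Q;Q')\geq\Big(1-\frac{|\mathcal{E}|}{\log S}\Big)\Big(\frac r2\log S-C\log\log S\Big)-\log2 .
\]
This proves~\eqref{eq:box}.

Now let $p$ be any prior satisfying Assumption~\ref{as:prior}. On a dyadic grid, replace $p$ by its infimum on each admissible cube and by zero elsewhere. By Lemma~\ref{lem:coord} and the almost everywhere continuity of $p$, these minorants converge to $p$ almost everywhere as the grid is refined. For every $\eta>0$, we can thus write $p$ as a finite mixture $\sum_{l\geq0}w_lp_l$ in which $w_0\leq\eta$ and, for $l\geq1$, $w_l>0$ and $p_l$ is uniform on an admissible box.

Let $\Lambda$ be the label of the mixture component. It is independent of $\tau$ given $(Q,x^*)$, so
\[
I(Q;\tau\mid x^*)=I(\Lambda,Q;\tau\mid x^*)\geq\sum_{l\geq1}w_l\,I(Q;\tau\mid x^*,\Lambda=l).
\]
An $\varepsilon$-accurate protocol is $(\varepsilon/w_l)$-accurate under $p_l$. Applying~\eqref{eq:box} to each term gives
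\[
\liminf_{\varepsilon\to0}\frac{\mathcal{L}(\varepsilon)}{\log\log(1/\varepsilon)}\geq(1-\eta)\frac r2 .
\]
Letting $\eta\to0$ completes the proof.
\end{proof}

\begin{remark}
A short secret key does not change the answer. Suppose that the agents share a discrete key that is independent of $(Q,q)$ and has entropy $H_{\mathrm{key}}\leq(\log(1/\varepsilon))^{o(1)}$. Attach the key to $Q$ in every conditioning, and resample it together with $Q'$. The proof of Theorem~\ref{tho:local} then applies with $K+H_{\mathrm{key}}$ in place of $K$, and gives $\delta=S^{-1+o(1)}$. The inequality $I(Q;x^*,\tau)\geq I(Q;Q')$ still holds, so the limit in Theorem~\ref{tho:main} is unchanged.
\end{remark}

\section{Conclusions}\label{sec:conc}
We determined, to leading order, how much a public computation must reveal about a quadratic utility beyond its optimizer. Under Assumption~\ref{as:prior}, each parameter of the Hessian, apart from its scale, costs $\frac12\log\log(1/\varepsilon)$ nats. The gradient method attains this value when the agents normalize their step sizes by the diagonal of the Hessian and perturb them slightly, independently, and according to a suitable density. Additive noise, quantization, second-order methods, and longer discussions cannot improve the leading term.

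The result is asymptotic, with the graph and the prior held fixed. It concerns information, so it does not rule out cryptographic protection against a computationally bounded eavesdropper. Natural next questions are the least leakage when $n$ grows together with $\log(1/\varepsilon)$, the effect of constraints, and the best constant for protocols without private randomness.

\appendix

\section{Smoothness of Entropy under Gaussian Noise}\label{app:smooth}
We show that the third derivatives of $h_t(v,w)=h(L_{v,w}U+e^{-t}Z)$ on $[-1/2,1/2]^2$ are bounded independently of $t$ and of the bounded random vector $U$. With $\Sigma=(L_{v,w}^\top L_{v,w})^{-1}$ and $Y=e^tU+\Sigma^{1/2}Z$, we have
\[
h_t(v,w)=h(Y)+\log(1-vw)-2t .
\]
The matrix $\Sigma$ depends smoothly on $(v,w)$ and stays in a fixed compact set of positive definite matrices. It therefore suffices to bound the first three derivatives of $h(Y)$ with respect to $\Sigma$.

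Let $\varphi$ be the density of $\Sigma^{1/2}Z$, so that $Y$ has density $f(y)=\E\varphi(y-e^tU)$. The derivative of $f$ in a symmetric direction $A$ is $\frac12\operatorname{tr}(A\nabla^2f)$. Integration by parts shows that the derivative of $h(Y)$ in this direction is
\[
\frac12\int f\,\Big(\frac{\nabla f}{f}\Big)^{\!\top}A\,\Big(\frac{\nabla f}{f}\Big),
\]
which is de Bruijn's identity. Each further derivative is a fixed linear combination of integrals $\int f\prod_j(\partial^{\beta_j}f/f)$, where the $\beta_j$ are multi-indices of spatial derivatives. These operations are justified because $U$ is bounded, so that $f$ has Gaussian tails while $\log f$ and the ratios grow at most polynomially.

The function $P_\beta=\partial^\beta\varphi/\varphi$ is a polynomial with bounded coefficients, and
\[
\frac{\partial^\beta f}{f}(Y)=\E\big[P_\beta(\Sigma^{1/2}Z)\bigm|Y\big].
\]
By Jensen's inequality, every moment of this ratio is bounded independently of $U$ and $t$. H\"older's inequality then bounds each of the integrals.

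\section{Entropy at a Given Scale}\label{app:scale}
For~\eqref{eq:cells}, rescale so that $k=0$, and put $V=\lfloor U\rfloor$ and $Y=U+Z_1$. Then
\[
I(U;Y)=H(V)-H(V\mid Y)+I(U;Y\mid V).
\]
Given $V$, the variance of $U$ is at most one, so $I(U;Y\mid V)\leq\frac12\log2$. Moreover, $H(V\mid Y)\leq H(V-\lfloor Y\rfloor)\leq C$, since $|V-\lfloor Y\rfloor|\leq|Z_1|+1$.

For~\eqref{eq:level}, consider the cells $\mathcal{J}_j=[je^{-k},(j+1)e^{-k})$, $j\in\mathbb{Z}$. The cell containing $y$ has mass at most $\mu([y-e^{-k},y+e^{-k}])\leq\exp(\lambda_\mu^k(y)-k)$, which gives the lower bound. For the upper bound, let $\mathcal{J}_j^l$ be the closed $e^{-l}$-neighbourhood of $\mathcal{J}_j$, and put
\[
w_j=\sum_{l=0}^ke^l\mu(\mathcal{J}_j^l).
\]
For each $l$, a point belongs to at most $2e^{k-l}+2\leq4e^{k-l}$ of these neighbourhoods. Hence $\sum_jw_j\leq(4k+4)e^k$. Also $\log w_j\geq\lambda_\mu^k(y)$ for $y\in\mathcal{J}_j$. Gibbs' inequality now gives
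\[
H_k(\mu)\leq\sum_j\mu(\mathcal{J}_j)\log\frac{(4k+4)e^k}{w_j}\leq k+\log(4k+4)-\int\lambda_\mu^k\,d\mu .
\]

\end{document}
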